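\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title[A short proof of CVaR extrapolation]{Extrapolating CVaR and its gradient for heavy-tailed objectives: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deo and Murthy showed that the Conditional Value-at-Risk (CVaR) of a heavy-tailed objective, and its gradient, can be extrapolated from one tail level to another by a power of the ratio of the levels. We give a short proof that covers nonlinear losses and unequal marginal tails directly. The joint tail enters only through the expectation of one bounded function. A single integral identity then yields both formulas, with no uniform integrability estimate and no use of Potter's bounds or Karamata's theorem. The argument needs a finite mean where the original theorem assumes a finite variance.
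\end{abstract}

\maketitle

\section{Introduction}

Conditional Value-at-Risk (CVaR) is a standard objective when a decision must guard against rare, large losses \cite{RU}. If a decision $\bt$ incurs the random loss $L(\bt)$, whose $(1-\beta)$-quantile is $v_\beta(\bt)$, then its CVaR is
\begin{equation}\label{eq:cvar}
C_\beta(\bt):=E\big[L(\bt)\mid L(\bt)\ge v_\beta(\bt)\big].
\end{equation}
For small $\beta$, few observations fall in the conditioning event. Deo and Murthy \cite{DM} therefore estimate CVaR and its gradient at a larger tail probability $\beta_0$ and multiply both by a power of $\beta_0/\beta$. Their main theorem \cite[Theorem 3.1]{DM} says that this extrapolation has vanishing relative error when $L(\bt)=\ell(\bt^\intercal\X)$ and $\X$ is heavy-tailed.

The proof in \cite{DM} finds the limit law of the rescaled vector $\X$ given a large loss, and then shows that its moments converge. It takes seven auxiliary results, which use a representation of the limiting tail measure, Potter's bounds and Karamata's theorem. For linear losses, related limits of tail expectations measured against a quantile appear in \cite{AFTV,JL,MR}, and more recently in \cite[Proposition 2.1]{PRS} and \cite[Proposition 1]{PD}. Such a limit is the integral of an unbounded function against a tail measure, so one must control the far tail in order to obtain it. The extrapolation theorem does not need this limit. We simplify its proof in two ways.
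\begin{itemize}
\item[1)] We put the coordinates of the sample maximum on a common scale before passing to tail probabilities. One use of Slutsky's lemma then deals with unequal marginal tails. Neither the homogeneity nor a representation of the limit measure is needed.
\item[2)] We compare $C_\beta$ directly with $C_{\beta_0}$, and $\nabla C_\beta$ directly with $C_\beta$. Both comparisons are made under the same integral sign, where the errors are uniformly small relative to the integrand. The only multivariate input is the tail average of the bounded vector $\X/\bt^\intercal\X$.
\end{itemize}
The second comparison shows that $\nabla\log C_\beta(\bt)$ has a nonzero limit, so the gradient inherits the scaling of the CVaR.

That comparison has a close precedent in capital allocation. For a sum of risks, Owada, Su, Wei and Yuan \cite{OSWY} showed under several tail models that a component's share of the CVaR is asymptotically its expected share of the sum. Mohammed and Furman \cite[Section 5]{MF} showed by integration by parts that convergence of the latter share always implies convergence of the former. Step 3 below is their averaging argument, applied to the logarithmic gradient of a nonlinear loss. We prove it in full.

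Section \ref{sec:model} sets out the model and Section \ref{sec:result} states the theorem. The proof is in Section \ref{sec:proof}. The appendix verifies the usual formula for $\nabla C_\beta$ under our hypotheses; in \cite{DM} this formula is quoted from \cite{HL}.

\textbf{Notation.} Vectors are bold. Products, quotients, minima ($\wedge$) and inequalities of vectors are taken coordinatewise, and $\bs1=(1,\dots,1)$. We write $\R_+=[0,\infty)$, $\R_{++}=(0,\infty)$, $r\vee1=\max\{r,1\}$ and $E[Y;A]=E[Y\I(A)]$. The relation $f\sim g$ means $f/g\to1$. A positive function $T$ is regularly varying with index $\kappa$ if $T(\lambda y)/T(y)\to\lambda^\kappa$ as $y\to\infty$, for every $\lambda>0$.

\section{CVaR of heavy-tailed objectives}\label{sec:model}

We work in the setting of \cite{DM}. The random vector $\X$ takes values in $\R^d_+$ and has a density, the decision $\bt$ lies in $\R^d_{++}$, and $L(\bt)=\ell(\bt^\intercal\X)$. The Borel function $\ell:\R_+\to\R_+$ is bounded on bounded sets, as is any convex or polynomially bounded loss. The quantile in \eqref{eq:cvar} is $v_\beta(\bt)=\inf\{y:P(L(\bt)>y)\le\beta\}$. Let $\bs M_n$ be the coordinatewise maximum of $n$ independent copies of $\X$.

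\begin{assumption}\label{as:loss}
The function $\ell$ is differentiable at all large $u$, and there are constants $c_1>0$ and $\rho\ge0$ with $\ell'(u)\sim c_1u^\rho$ as $u\to\infty$.
\end{assumption}

\begin{assumption}\label{as:tail}
For some vectors $\bs a_n\in\R^d_{++}$, the limit $\hat{\bs a}:=\lim_n\bs a_n/\|\bs a_n\|_\infty$ exists, and $\bs M_n/\bs a_n$ converges in distribution to a vector $\bs Z$ with nondegenerate marginals.
\end{assumption}

From extreme value theory we use only the one-dimensional Fisher--Tippett--Gnedenko theorem, with convergence of types \cite[Propositions 0.2, 0.3 and 1.11]{Resnick}. Applied to the nonnegative variable $X_k$ under Assumption \ref{as:tail}, it gives constants $\alpha_k,\gamma_k>0$ such that $P(X_k>u)$ is regularly varying with index $-\alpha_k$, and
\begin{equation}\label{eq:ftg}
P(Z_k\le r)=\exp(-\gamma_kr^{-\alpha_k})\quad(r>0),\qquad a_{n,k}\to\infty,\qquad \frac{a_{n+1,k}}{a_{n,k}}\to1.
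\end{equation}
The numbers $\alpha_k$ are the marginal tail indices. They need not be equal.

\section{Extrapolation of CVaR and its gradient}\label{sec:result}

An exactly solvable case shows why the gradient should be measured against the CVaR itself.

\begin{example}
Fix $\bt$ and let $\X=R\bs W$, where $P(R>r)=r^{-\alpha}$ for $r\ge1$, and $\bs W\ge\bs0$ is independent of $R$ with $\bt^\intercal\bs W=1$. Take $\ell(u)=u^p$ with $1\le p<\alpha$. At the point $\bt$ we have $L=R^p$ and $\nabla L=p\bs WL$. Hence
\[
C_\beta=\frac{\alpha}{\alpha-p}\,\beta^{-p/\alpha},\qquad E[\nabla L\mid L\ge v_\beta]=p\,E[\bs W]\,C_\beta .
\]
Thus the tail average of the gradient depends on $\beta$ only through the scalar $C_\beta$.
\end{example}

In general this factorization holds in the limit. The next statement contains \cite[Theorem 3.1]{DM}, which asserts \eqref{eq:value} and \eqref{eq:grad} when $L(\bt)$ has finite variance.

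\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:loss} and \ref{as:tail}, fix $\bt\in\R^d_{++}$ with $E[L(\bt)]<\infty$, and put $\xi=1/\min_k\alpha_k$. If $\beta\searrow0$ and $\beta_0/\beta\to c\in(1,\infty)$, then
\begin{align}
C_\beta(\bt)&=(\beta_0/\beta)^{\xi(\rho+1)}\,C_{\beta_0}(\bt)\,(1+o(1)),\label{eq:value}\\
\nabla C_\beta(\bt)&=(\beta_0/\beta)^{\xi(\rho+1)}\,\nabla C_{\beta_0}(\bt)+o\big(\|\nabla C_{\beta_0}(\bt)\|\big).\label{eq:grad}
\end{align}
Moreover, there is a vector $\w\in\R^d_+$, with $\bt^\intercal\w=1$ and with $w_k>0$ whenever $\hat a_k>0$, such that
\begin{equation}\label{eq:loggrad}
\nabla C_\beta(\bt)/C_\beta(\bt)\to(\rho+1)\,\w .
\end{equation}
\end{theorem}

\begin{remark}
In \cite{DM}, the error in \eqref{eq:grad} is written as a factor $1+o(1)$, and the argument there concerns relative error in norm, as above. By \eqref{eq:value} and \eqref{eq:loggrad}, the relative error also vanishes in each coordinate with $\hat a_k>0$. In the other coordinates it need not. For instance, let $X_1,X_2$ be independent Pareto variables with indices $3$ and $6$, and take $\ell(u)=u$ and $\bt=(1,1)$. Lemma \ref{lem:grad} below and H\"older's inequality give $\partial_2C_\beta\le\beta^{-1/4}E[X_2^4]^{1/4}$. A coordinatewise formula with $\beta_0=2\beta$ would instead force $\partial_2C_\beta=\beta^{-1/3+o(1)}$ along $\beta=2^{-i}$.
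\end{remark}

\begin{remark}
The density of $\X$ is used only in Lemma \ref{lem:grad}, to differentiate $C_\beta$. For an arbitrary law, the proof gives \eqref{eq:value} unchanged, and gives \eqref{eq:grad} and \eqref{eq:loggrad} with the conditional expectation in that lemma in place of the gradient.
\end{remark}

\begin{remark}
The theorem includes cases in which uniform integrability fails. Take $d=1$, $L=X$ and $P(X>u)=e/(u\log^2u)$ for $u\ge e$. The mean is finite, so Theorem \ref{thm:main} applies, although $C_\beta/v_\beta=1+\log v_\beta\to\infty$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We suppress $\bt$ and write $S=\bt^\intercal\X$, $L=\ell(S)$ and $p=\rho+1$. On $\{S>0\}$ the vector $\X/S$ is bounded, since $0\le X_k/S\le1/\theta_k$. Assumption \ref{as:tail} enters only through the following proposition, proved in Section \ref{sec:share}.

\begin{proposition}\label{prop:share}
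The function $P(S\ge u)$ is regularly varying with index $-1/\xi$, and the limit $\w:=\lim_{u\to\infty}E[\X/S\mid S\ge u]$ exists. It satisfies $\bt^\intercal\w=1$, and $w_k>0$ whenever $\hat a_k>0$.
\end{proposition}

By Assumption \ref{as:loss} and l'H\^opital's rule,
\begin{equation}\label{eq:ell}
\ell(u)\sim c_1u^p/p,\qquad u\ell'(u)/\ell(u)\to p .
\end{equation}
Choose $u_1>0$ so large that $0<\ell'(u)\le2c_1u^\rho$ for $u\ge u_1$, and $\ell\le\ell(u_1)$ on $[0,u_1]$. Then
\begin{equation}\label{eq:events}
\{L\ge\ell(u)\}=\{S\ge u\}\qquad\text{for }u>u_1 .
\end{equation}
We also need the familiar gradient formula \cite{HL,Tasche}, which is checked in Appendix \ref{app}.

\begin{lemma}\label{lem:grad}
For all small $\beta$, the function $C_\beta$ is differentiable at $\bt$, and $\nabla C_\beta=E[\X\ell'(S)\mid L\ge v_\beta]$.
\end{lemma}

\subsection{Proof of the extrapolation formulas}
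Put $T(y)=P(L\ge y)$, $v=v_\beta$ and $v_0=v_{\beta_0}$. Both quantiles tend to infinity, since $L$ is unbounded.

\smallskip
\noindent\textit{\textbf{Step 1:} The quantiles.}
For large $y$, \eqref{eq:ell} and \eqref{eq:events} give $T(y)=P(S\ge\ell^{-1}(y))$, where $\ell^{-1}(y)\sim(py/c_1)^{1/p}$. By Proposition \ref{prop:share},
\begin{equation}\label{eq:rv}
T(y)/T(y')\to\lambda^{-1/(p\xi)}\qquad\text{whenever }y,y'\to\infty\text{ and }y/y'\to\lambda\in[0,\infty].
\end{equation}
Here the ratio may vary because $P(S\ge u)$ is monotone, so that we can compare $\ell^{-1}(y)$ with fixed multiples of $\ell^{-1}(y')$.

The definition of $v$ gives $T((1+\beta)v)\le\beta\le T(v)$, so $T(v)\sim\beta$ by \eqref{eq:rv}. Likewise $T(v_0)\sim\beta_0$, and therefore $T(v)/T(v_0)\to1/c$. Applying \eqref{eq:rv} to each limit point of $v/v_0$ in $[0,\infty]$, we obtain
\[
v/v_0\to c^{p\xi}.
\]

\smallskip
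\noindent\textit{\textbf{Step 2:} The CVaR.}
We have $L\,\I(L\ge v)=v\int_0^\infty\I(L\ge(r\vee1)v)\,dr$. Since $E[L]<\infty$, Fubini's theorem gives, for any random scalar or vector $Y$ that is bounded on $\{L\ge v\}$,
\begin{equation}\label{eq:key}
E[LY\mid L\ge v]=\frac{v}{T(v)}\int_0^\infty E\big[Y;\,L\ge(r\vee1)v\big]\,dr .
\end{equation}
Take $Y=1$ at both levels and divide:
\[
\frac{C_\beta}{C_{\beta_0}}=\frac{v}{v_0}\cdot\frac{T(v_0)}{T(v)}\cdot\frac{\int_0^\infty T((r\vee1)v)\,dr}{\int_0^\infty T((r\vee1)v_0)\,dr}.
\]
The arguments of $T$ in the two integrands have ratio $v/v_0$, whatever the value of $r$. So \eqref{eq:rv} applies along every choice $r=r(\beta)$, which means that the ratio of the integrands tends to $1/c$ uniformly in $r$. The ratio of the integrals then tends to $1/c$ as well. Hence $C_\beta/C_{\beta_0}\to c^{p\xi}\cdot c\cdot c^{-1}=c^{p\xi}$, which is \eqref{eq:value}.

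\smallskip
\noindent\textit{\textbf{Step 3:} The gradient.}
On $\{S>u_1\}$ put
\[
\bs Y=\frac{S\ell'(S)}{\ell(S)}\,\frac{\X}{S}-p\w .
\]
The scalar fraction tends to $p$ as $S\to\infty$, and $\X/S$ is bounded. Thus $\bs Y$ is bounded on $\{L\ge v\}$ for small $\beta$, and Proposition \ref{prop:share} and \eqref{eq:events} give
\[
\delta(v):=\sup_{y\ge v}\big\|E[\bs Y\mid L\ge y]\big\|\to0 .
\]
Since $L\bs Y=\X\ell'(S)-p\w L$, Lemma \ref{lem:grad} and \eqref{eq:key} yield
\[
\|\nabla C_\beta-p\w C_\beta\|=\big\|E[L\bs Y\mid L\ge v]\big\|\le\frac{v}{T(v)}\int_0^\infty\delta(v)\,T((r\vee1)v)\,dr=\delta(v)\,C_\beta .
\]
This proves \eqref{eq:loggrad}. Using \eqref{eq:loggrad} at both levels, together with \eqref{eq:value}, we get
\[
\nabla C_\beta-(\beta_0/\beta)^{p\xi}\nabla C_{\beta_0}=o(C_{\beta_0}),\qquad \|\nabla C_{\beta_0}\|\sim p\|\w\|\,C_{\beta_0}.
\]
As $\w\ne\bs0$, this proves \eqref{eq:grad}.\qed

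\subsection{Proof of Proposition \ref{prop:share}}\label{sec:share}
Let $n=n(u)$ be the first index with $\|\bs a_n\|_\infty\ge u$. All limits below are as $u\to\infty$. By \eqref{eq:ftg}, $\|\bs a_n\|_\infty\sim u$, so Slutsky's lemma shows that $\bs M_n/u$ converges in distribution to $\hat{\bs a}\bs Z$. No coordinate of this limit has an atom in $(0,\infty)$. Taking logarithms in $P(\bs M_n\le u\x)=P(\X\le u\x)^n$, and in its marginal versions, gives
\begin{align}
nP(X_k>ur)&\to\gamma_k(\hat a_k/r)^{\alpha_k}&&(r>0),\label{eq:marg}\\
nP(\X\not\le u\x)&\to V(\x):=-\log P(\hat{\bs a}\bs Z\le\x)&&(\x\in\R^d_{++}).\notag
\end{align}
By \eqref{eq:marg} and the union bound, $V$ is finite.

We pass from maxima to exceedances by the usual subtraction (compare \cite{RT}). Define measures on $\R^d_+$ by $\mu_u(B)=nP(\X/u\in B\setminus[0,1]^d)$. Then
\[
\mu_u([\bs0,\x])\to V(\x\wedge\bs1)-V(\x)\qquad(\x\in\R^d_{++}).
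\]
By \eqref{eq:marg}, these measures have bounded mass and are tight along every sequence $u\to\infty$. The last display determines any subsequential weak limit. So, by Helly's selection theorem, $\mu_u$ converges weakly to a finite measure $\mu$.

Fix $t>\bt^\intercal\bs1$ with $\mu(\bt^\intercal\x=t)=0$; the second condition excludes only countably many $t$. Let $\bs\phi(\x)=\x/\bt^\intercal\x$ when $\bt^\intercal\x\ge t$, and $\bs\phi(\x)=\bs0$ otherwise. This function is bounded, is continuous $\mu$-almost everywhere, and vanishes on $[0,1]^d$. Therefore
\begin{equation}\label{eq:m}
nE[\X/S;\,S\ge tu]=\int\bs\phi\,d\mu_u\to\int\bs\phi\,d\mu=:\bs m,\qquad nP(S\ge tu)\to\bt^\intercal\bs m,
\end{equation}
where the second limit is the inner product of the first with $\bt$.

If $\hat a_k>0$, then the closed set $\{x_k\ge t/\theta_k\}$, which misses $[0,1]^d$, has positive $\mu$-measure by \eqref{eq:marg} and the portmanteau theorem. Since $\phi_k>0$ on this set, $m_k>0$. Some index $j$ has $\hat a_j=1$, so $\bt^\intercal\bs m>0$. Dividing the two limits in \eqref{eq:m} shows that $\w$ exists and equals $\bs m/\bt^\intercal\bs m$.

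Finally, by \eqref{eq:marg} and \eqref{eq:m}, the ratio $P(S\ge tu)/P(X_j>tu)$ has a finite positive limit. So $P(S\ge u)$ is regularly varying with index $-\alpha_j$. For every $k$ we have $P(X_k>u)\le P(S\ge\theta_ku)$, which forces $\alpha_k\ge\alpha_j$. Hence $\alpha_j=1/\xi$.\qed

\section{Conclusions}

The extrapolation theorem of Deo and Murthy rests on two properties of $S=\bt^\intercal\X$: its tail is regularly varying, and the bounded vector $\X/S$ has a limiting mean when $S$ is large. Through the identity \eqref{eq:key}, the first property gives the scaling of the CVaR and the second transfers that scaling to the gradient. No moment is required beyond the one that makes the CVaR finite.

\appendix
\section{Proof of the intermediate lemma}\label{app}

\noindent\textbf{Proof of Lemma \ref{lem:grad}.}
This is the standard envelope argument. Fix $\beta$ so small that the $(1-\beta)$-quantile $q$ of $S$ exceeds $2u_1$. For $\h\in\R^d$ with $\varepsilon:=\|\h/\bt\|_\infty\le1/3$, put $S_{\h}=(\bt+\h)^\intercal\X$ and $L_{\h}=\ell(S_{\h})$. Let $q_{\h}$ be the $(1-\beta)$-quantile of $S_{\h}$, and let $A_{\h}=\{S_{\h}\ge q_{\h}\}$. From $|S_{\h}-S|\le\varepsilon S$ we get $|q_{\h}-q|\le\varepsilon q$. Because $\X$ has a density, $P(A_{\h})=\beta$, and $\I(A_{\h})\to\I(A_{\bs0})$ almost surely as $\h\to\bs0$.

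By the choice of $u_1$, we have $v_\beta(\bt+\h)=\ell(q_{\h})$ and $A_{\h}=\{L_{\h}\ge\ell(q_{\h})\}$. Thus $A_{\h}$ maximizes $E[L_{\h};A]$ among events $A$ of probability $\beta$, and the maximum is $\beta C_\beta(\bt+\h)$. Using this at $\h$ and at $\bs0$ gives
\[
E[L_{\h}-L;A_{\bs0}]\le\beta\big(C_\beta(\bt+\h)-C_\beta(\bt)\big)\le E[L_{\h}-L;A_{\h}].
\]
On $A_{\bs0}\cup A_{\h}$, both $S$ and $S_{\h}$ are at least $q/2>u_1$. There the mean value theorem gives $|L_{\h}-L|\le K\|\h\|S^p$ for a constant $K$. Also $E[S^p]<\infty$, by \eqref{eq:ell} and $E[L]<\infty$. By dominated convergence, both outer terms in the display equal $\h^\intercal E[\X\ell'(S);A_{\bs0}]+o(\|\h\|)$. Dividing by $\beta$ proves the lemma.\qed

\begin{thebibliography}{99}

\bibitem{AFTV} Asimit, A. V., Furman, E., Tang, Q., \& Vernic, R. (2011). Asymptotics for risk capital allocations based on Conditional Tail Expectation. \textit{Insurance: Mathematics and Economics}, 49(3), 310--324.

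\bibitem{DM} Deo, A., \& Murthy, K. (2020). Optimizing tail risks using an importance sampling based extrapolation for heavy-tailed objectives. arXiv:2008.09818.

\bibitem{HL} Hong, L. J., \& Liu, G. (2009). Simulating sensitivities of conditional value at risk. \textit{Management Science}, 55(2), 281--293.

\bibitem{JL} Joe, H., \& Li, H. (2011). Tail risk of multivariate regular variation. \textit{Methodology and Computing in Applied Probability}, 13(4), 671--693.

\bibitem{MR} Mainik, G., \& R\"uschendorf, L. (2010). On optimal portfolio diversification with respect to extreme risks. \textit{Finance and Stochastics}, 14(4), 593--623.

\bibitem{MF} Mohammed, N., \& Furman, E. (2026). A tale of two allocations: Risk capital contributions versus risk contributions in the tail. arXiv:2609.36177.

\bibitem{OSWY} Owada, T., Su, J., Wei, Z., \& Yuan, Z. (2025). Geometric tail expectation in capital allocation: Asymptotic equivalence with conditional tail expectation and a case for advocacy. Preprint.

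\bibitem{PRS} Padoan, S. A., Rizzelli, S., \& Schiavone, M. (2023). Marginal expected shortfall inference under multivariate regular variation. arXiv:2304.07578.

\bibitem{PD} Pardhi, S., \& Deo, A. (2027). Minimizing portfolio tail risk via extreme-value distributionally robust optimization. arXiv:2612.42477.

\bibitem{Resnick} Resnick, S. I. (1987). \textit{Extreme Values, Regular Variation, and Point Processes}. Springer.

\bibitem{RU} Rockafellar, R. T., \& Uryasev, S. (2000). Optimization of conditional value-at-risk. \textit{Journal of Risk}, 2, 21--42.

\bibitem{RT} Rootz\'en, H., \& Tajvidi, N. (2006). Multivariate generalized Pareto distributions. \textit{Bernoulli}, 12(5), 917--930.

\bibitem{Tasche} Tasche, D. (2001). Conditional expectation as quantile derivative. arXiv:math/0104190.

\end{thebibliography}
\end{document}
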